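# No normal mixture prior rescues the joint credible region: sharp limits for variable selection by highest posterior density

Claude

*Autonomous unpublished manuscript*

## Abstract

Variables in a linear regression can be selected by taking the sparsest point of a joint posterior credible region. Existing guarantees for this approach require fewer predictors than observations, and shrinkage priors have been proposed to improve it. We ask which prior makes the highest posterior density region select best. Among all mixtures of centered normal priors, it is shown that none excludes the null model more readily than the vague limit of the normal prior. This is an exact inequality, valid for every design and every data set. It forces the squared signal, in units of the noise, to exceed the order $\sqrt p+(p-n)_+$. Priors with a flat top escape this restriction. For orthonormal designs and independent, identically distributed, symmetric unimodal priors, the sharp threshold for consistency at every fixed credible level is $3\log p$. The usual threshold $2\log p$ is recovered by a dependent prior. For general designs, a flat-topped prior gives consistent selection at every fixed level with exponentially many predictors.

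*Key Words*: Bayesian variable selection; Consistency; Credible region; Global-local prior; Highest posterior density.

# 1 Introduction

Suppose that $Y=X\beta^0+\varepsilon$, where $X$ is a fixed $n\times p$ matrix and $\varepsilon\sim N(0,\sigma^2I_n)$. The aim is to recover the set $A=\{j:\beta_j^0\ne0\}$, of size $q\ge1$. The columns of $X$ have unit length and, except in Theorem 2, $\sigma=1$ is known. Our $\beta_j$ is thus $\sqrt n\beta_j/\sigma$ on the scale where predictors have unit sample variance. Write $\beta_{\min}=\min_{j\in A}|\beta_j^0|$. For well-conditioned designs, good selection methods succeed when $\beta_{\min}^2$ is of order $\log p$.

Bondell and Reich (2012) proposed to fit the full model under a continuous prior and report the sparsest point of a credible region, typically the highest posterior density (HPD) region. With a normal prior, they proved that the joint region selects consistently for fixed $p$. For $p$ of order $n$ they observed that the posterior mean is inconsistent, and they turned to marginal intervals.

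This diagnosis suggests that a better prior would repair the joint region. Candidates include the two-component normal prior (George and McCulloch, 1993), the Laplace prior (Park and Casella, 2008), the horseshoe (Carvalho et al., 2010) and the Dirichlet-Laplace prior (Bhattacharya et al., 2015). All are mixtures of centered normals. Suitable priors of this kind estimate and select at nearly optimal rates when other posterior summaries are used (Narisetty and He, 2014; Song and Liang, 2023).

Zhang and Bondell (2018) brought global-local priors into the credible region method and proved consistency for $p=o(n/\log n)$. Yu and Dang (2026) treated grouped predictors with $p=o(n)$. Both results require $\beta_{\min}^2$ of order at least $p$. Both papers use a convex relaxation, with an ellipsoid as a tractable substitute for the HPD region. What the HPD region itself can achieve, under the best prior, does not appear to have been asked.

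We show that the obstacle is not poor estimation. Under every normal mixture prior, the HPD region contains the origin whenever the classical chi-squared test accepts the null model. We then find what other priors can do. For orthonormal designs and fixed $q$, the thresholds for consistency at every fixed level are as follows.

| Class of priors | Threshold for $\beta_{\min}^2$ |
|---|---|
| Scale mixtures of normals, with any hyperprior | $\beta_{\min}^2/\sqrt p\to\infty$ |
| I.i.d., symmetric and unimodal | $3\log p$ |
| Unrestricted | $2\log p$ |

The inequality behind the first row also concerns Bayesian testing. Checking whether an HPD region contains a null value goes back to Lindley (1965) and Box and Tiao (1973). The associated tail area is the evidence measure of Pereira and Stern (1999), whose large-sample relation to the p-value is known (Diniz et al., 2012). For a design of full column rank, we find that its minimum over normal mixture priors is exactly the p-value. This parallels the one-sided result of Casella and Berger (1987) for posterior probabilities, but holds for a point null in any dimension.

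Section 2 gives the finite-sample inequality and its consequences. Section 3 establishes the sharp thresholds and consistency in ultra-high dimension, and Section 4 concludes. The proofs are collected in the Appendix.

# 2 Credible regions under normal mixture priors

## 2.1 The selection rule

Let $\Pi$ denote the posterior distribution, assumed proper, with density $f(b)\propto\pi(b)\exp(-\|Y-Xb\|^2/2)$. The prior density $\pi$ may be improper. Define

$$\gamma(b)=\Pi\{\beta:f(\beta)>f(b)\},\qquad \mathcal C_\alpha=\{b:\gamma(b)\le1-\alpha\}. \tag{1}$$

Thus $\mathcal C_\alpha$ is the HPD region of level $1-\alpha$, and $\gamma(b)$ is the level at which $b$ enters it. The region *selects* a model $T$ if every minimizer of $\|b\|_0$ over $\mathcal C_\alpha$ has support $T$. If $0\in\mathcal C_\alpha$, nothing is selected. The same is then true for any weighted $L_1$ substitute for $\|b\|_0$.

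Let $z=X^TY$, let $r$ be the rank of $X$, and let $P$ be the projection onto its column space. Write $F_k$ for the $\chi^2_k$ distribution function and $c_{k,\alpha}=F_k^{-1}(1-\alpha)$. A noncentral chi-squared variable with mean $k+\mu$ is denoted by $\chi_k^2(\mu)$.

## 2.2 A finite-sample bound

A *normal mixture prior* has the form

$$\pi(b)=\int\exp(-b^T\Lambda b/2)\,\nu(d\Lambda), \tag{2}$$

where $\nu$ is a $\sigma$-finite measure on positive semidefinite matrices. This class contains the flat prior, the ridge prior with any hyperprior, mixtures of $g$-priors and all global-local priors.

THEOREM 1. *For every $X$, every $Y$ and every prior of the form (2),*

$$\gamma(0)\le E\left[F_p\{z^T(X^TX+\Lambda)^{-1}z\}\mid Y\right]\le F_p(\|PY\|^2). \tag{3}$$

*The right side is the limit of $\gamma(0)$ under the prior $N(0,\tau^{-1}I_p)$ as $\tau\downarrow0$.*

The first inequality is the substantive one. It says that the origin enters the region of a mixture no later than it enters the regions of the components, on average. The HPD region of the mixture need not be convex or even connected. For priors with a pole at zero, such as the horseshoe, it is immediate that $\gamma(0)=0$. The theorem shows that removing the pole does not help, however the scales are distributed. Since (3) holds for each $Y$, the measure $\nu$ may also be chosen from the data.

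COROLLARY 1. *The supremum of $\Pr(0\notin\mathcal C_\alpha)$ over normal mixture priors, including data-dependent ones, equals*

$$\Pr\{\chi_r^2(\|X\beta^0\|^2)>c_{p,\alpha}\}.$$

*If $p\to\infty$ and the credible levels are bounded away from zero, consistent selection requires*

$$\frac{\|X\beta^0\|^2-(p-r)}{\sqrt p}\to\infty. \tag{4}$$

A bounded signal-to-noise ratio means that $\|X\beta^0\|^2=O(n)$, and (4) then forces $p=O(n)$.

The effect is already large at ordinary sizes. The largest simulation of Bondell and Reich (2012), for which they used marginal intervals, has $p=10{,}000$, $n=2{,}000$ and $R^2=0.5$. At the corresponding value $\|Y\|^2=4{,}000$, apply the bound $F_p(px)\le(xe^{1-x})^{p/2}$ for $x<1$. Under every normal mixture prior, the joint region contains the origin at all levels above $10^{-600}$.

Condition (4) concerns the total signal. The next result shows that large coefficients do not help to retain a smaller one.

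COROLLARY 2. *Let $X^TX=I_p$ and let $\nu$ be supported on diagonal matrices. For each proper subset $T$ of the predictors, some $b$ supported within $T$ satisfies*

$$\gamma(b)\le F_{p-|T|}\Big(\sum_{j\notin T}z_j^2\Big).$$

*Hence $A$ is selected with probability at most $\Pr\{\chi^2_{p-q+1}(\beta_{\min}^2)>c_{p-q+1,\alpha}\}$. For fixed $q$ and $p\to\infty$, some sequence of such priors is consistent at every fixed level if and only if $\beta_{\min}^2/\sqrt p\to\infty$.*

For example, if $q$ is fixed and $\beta_{\min}^2=o(\sqrt p)$, the 95% region selects correctly with limiting probability at most $0.05$.

## 2.3 Unknown variance and elliptical regions

Nearly the same bound holds when the error variance has a prior.

THEOREM 2. *Let $\beta\mid\Lambda,\sigma\sim N(0,\Lambda^{-1})$, with any joint prior on $(\Lambda,\sigma)$ that gives a proper posterior. Let $f$ in (1) be the marginal posterior density of $\beta$. Then for every $t>0$,*

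$$\gamma(0)\le(1-e^{-t})^{-1}E\left[F_p(\|PY\|^2/\sigma^2+2t)\mid Y\right].$$

With $t=\log p$, this gives $\gamma(0)\le E[F_p(\|PY\|^2/\sigma^2)\mid Y]+O(p^{-1/2}\log p)$. When $p\gg n$ and $\|Y\|^2=O(n)$, a region of fixed level can therefore exclude the origin only if the posterior gives substantial mass to error variances of order $n/p$ or less.

For known variance there is a related statement for ellipsoids built from the posterior mean $\hat\beta$ and covariance $\Sigma$, assumed finite. Given $\Lambda$, the posterior mean and covariance satisfy $\hat\beta_\Lambda\hat\beta_\Lambda^T\preceq\|PY\|^2\Sigma_\Lambda$. Averaging over $\Lambda$ gives $\hat\beta\hat\beta^T\preceq\|PY\|^2\Sigma$, that is, $\hat\beta^T\Sigma^{-1}\hat\beta\le\|PY\|^2$. So (4) is also necessary for these ellipsoids whenever their squared radius is at least $c_{p,\alpha}$.

# 3 Asymptotic Theory

## 3.1 Sharp thresholds for unimodal priors

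Limits are taken as $p\to\infty$, and $n$, $X$, $\beta^0$ and the prior may depend on $p$. In this subsection, $\delta\in(0,1)$ is fixed and we assume the following.

(A1) $X^TX=I_p$.

(A2) $1\le q\le p/2$.

Consider priors of the form

$$\pi(b)=\prod_{j=1}^ph(b_j),\qquad h\text{ even and nonincreasing on }[0,\infty). \tag{5}$$

Set $\eta=1/(p\log p)$.

THEOREM 3. *Assume (A1) and (A2).*

*(i) Suppose that $\beta_{\min}^2\le(3-\delta)\log p$. With probability tending to one, simultaneously for all priors (5), any two levels that select $A$ differ by at most $p^{-\delta/7}$. In particular, no sequence of such priors is consistent at two distinct fixed levels.*

*(ii) Suppose that $\beta_{\min}^2\ge(1+\delta)(3\log p+q)$. Let $h(t)=1$ for $|t|\le\eta^{1/2}$ and $h(t)=\eta^{3/2}$ otherwise. Then for every fixed $\alpha\in(0,1)$, the region $\mathcal C_\alpha$ selects $A$ with probability tending to one.*

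The two parts match when $q=o(\log p)$. Part (i) allows $h$ to depend on the data and even on $\beta^0$. The prior in part (ii) depends only on $p$.

The constant 3 can be understood informally as follows. The central spike of $h$ must be no wider than about $p^{-1/2}$, or the null coordinates make the log posterior density fluctuate too much. The slab must have mass about $1/p$ per unit length or less, or too many null coordinates enter it. The spike is then at least $p^{3/2}$ times as high as the slab. An HPD region compares heights, so it retains variable $j$ only if $\exp(z_j^2/2)$ exceeds $p^{3/2}$.

Dependence removes this link between height and mass. For $0\le k<p$, define $s_k$ by $(2s_k)^{p-k}=p^{-3p}\eta^k$, and let

$$B_S=\{b:|b_j|\le s_{|S|}\text{ for all }j\notin S\},\qquad K=\bigcup_{|S|<p}B_S.$$

The improper uniform prior on $K$ is exchangeable and nonincreasing in each $|b_j|$.

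THEOREM 4. *Assume (A1), (A2) and $\beta_{\min}^2\ge(1+\delta)(2\log p+q)$. Under the uniform prior on $K$, for every fixed $\alpha\in(0,1)$, the region $\mathcal C_\alpha$ selects $A$ with probability tending to one.*

It is well known that no method can improve the constant 2. If one coefficient equal to $\{(2-\delta)\log p\}^{1/2}$ is placed uniformly at random, the Bayes rule chooses the largest $z_j$, and this is a null coordinate with probability tending to one.

## 3.2 Ultra-high dimensional consistency at a fixed level

We now allow correlated predictors and $p>n$. For a fixed $\kappa>0$, conditions (A1) and (A2) are replaced by the following.

(B1) The smallest eigenvalue of $X_S^TX_S$ is at least $\kappa$ whenever $1\le|S|\le3q$.

(B2) $\kappa\beta_{\min}^2\ge64\log p+4q$ and $\max_j|\beta_j^0|\le p/2$.

THEOREM 5. *Use the proper prior (5), up to normalization, with $h(t)=1$ for $|t|\le p^{-4}$, $h(t)=p^{-12}$ for $p^{-4}<|t|\le p$, and $h(t)=0$ otherwise. Under (B1) and (B2), for every fixed $\alpha\in(0,1)$, the region $\mathcal C_\alpha$ selects $A$ with probability tending to one.*

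Condition (B1) is a standard sparse eigenvalue condition. On the usual scale, the first part of (B2) reads $n\beta_{\min}^2/\sigma^2\ge(64\log p+4q)/\kappa$. This is of optimal order when $q=O(\log p)$, and for a fixed set of nonzero coefficients it permits $\log p=o(n)$. The second part holds for bounded coefficients when $p\ge n\to\infty$. Unlike the marginal result of Bondell and Reich (2012), the theorem does not require $\beta^0$ to lie near the row space of $X$.

The prior is that of Mitchell and Beauchamp (1988), with the point mass spread uniformly over a short interval. The shape of the spike matters. If the spike and slab are replaced by centered normal densities, Corollary 1 rules out consistency at a bounded signal-to-noise ratio whenever $p/n\to\infty$, whatever their weights and variances.

# 4 Conclusion

Shrinkage by normal mixtures can improve estimation greatly, but it cannot make a joint HPD region exclude the null model more often. Flat-topped priors restore logarithmic dependence on the dimension at ordinary credible levels. Among unimodal priors, an i.i.d. specification raises the threshold for the squared signal by exactly one half.

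These results concern the HPD region at a stated level. They do not contradict good variable rankings along a solution path, or good performance when the path is tuned by BIC. Nor do they cover moment ellipsoids whose posterior radius is below the chi-squared value. The positive results assume a known variance and use the exact sparsest point, for which we give no algorithm in correlated designs. It remains open whether an i.i.d. unimodal prior tuned to a single level can beat the constant 3, and how far the additive term $q$ can be reduced.

# References

Bhattacharya, A., Pati, D., Pillai, N. S. and Dunson, D. B. (2015). Dirichlet-Laplace priors for optimal shrinkage. *Journal of the American Statistical Association* **110**, 1479-1490.

Bondell, H. D. and Reich, B. J. (2012). Consistent high-dimensional Bayesian variable selection via penalized credible regions. *Journal of the American Statistical Association* **107**, 1610-1624.

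Box, G. E. P. and Tiao, G. C. (1973). *Bayesian Inference in Statistical Analysis*. Addison-Wesley.

Carvalho, C. M., Polson, N. G. and Scott, J. G. (2010). The horseshoe estimator for sparse signals. *Biometrika* **97**, 465-480.

Casella, G. and Berger, R. L. (1987). Reconciling Bayesian and frequentist evidence in the one-sided testing problem. *Journal of the American Statistical Association* **82**, 106-111.

Castillo, I., Schmidt-Hieber, J. and van der Vaart, A. (2015). Bayesian linear regression with sparse priors. *Annals of Statistics* **43**, 1986-2018.

Diniz, M., Pereira, C. A. B., Polpo, A., Stern, J. M. and Wechsler, S. (2012). Relationship between Bayesian and frequentist significance indices. *International Journal for Uncertainty Quantification* **2**, 161-172.

George, E. I. and McCulloch, R. E. (1993). Variable selection via Gibbs sampling. *Journal of the American Statistical Association* **88**, 881-889.

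Lindley, D. V. (1965). *Introduction to Probability and Statistics from a Bayesian Viewpoint, Part 2*. Cambridge University Press.

Mitchell, T. J. and Beauchamp, J. J. (1988). Bayesian variable selection in linear regression. *Journal of the American Statistical Association* **83**, 1023-1032.

Narisetty, N. N. and He, X. (2014). Bayesian variable selection with shrinking and diffusing priors. *Annals of Statistics* **42**, 789-817.

Park, T. and Casella, G. (2008). The Bayesian lasso. *Journal of the American Statistical Association* **103**, 681-686.

Pereira, C. A. B. and Stern, J. M. (1999). Evidence and credibility: full Bayesian significance test for precise hypotheses. *Entropy* **1**, 99-110.

Petrov, V. V. (1995). *Limit Theorems of Probability Theory*. Oxford University Press.

Song, Q. and Liang, F. (2023). Nearly optimal Bayesian shrinkage for high-dimensional regression. *Science China Mathematics* **66**, 409-442.

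Yu, W. and Dang, K.-D. (2026). Variational approximate penalized credible regions for Bayesian grouped regression. arXiv:2601.16585.

Zhang, Y. and Bondell, H. D. (2018). Variable selection via penalized credible regions with Dirichlet-Laplace global-local shrinkage priors. *Bayesian Analysis* **13**, 823-844.

# Appendix

Throughout, $L=\log p$. Two lemmas are needed. The first drives Theorem 1, and the second is shared by the consistency proofs.

LEMMA 1. *Let $a,\rho>0$ and $\psi(x)=\exp\{ax(1-x/\rho)\}$. For every $R>0$,*

$$\int_0^R\psi(x)x^{p-1}dx\le\int_0^\rho\psi(x)x^{p-1}dx+\frac{R^{p-1}}a\{1-\psi(R)\}.$$

**Proof of Lemma 1**

We have $\psi(\rho)=1$ and $-\psi'(x)=a(2x/\rho-1)\psi(x)$. If $R\ge\rho$, then $\psi\le-\psi'/a$ on $[\rho,R]$, so

$$\int_\rho^R\psi(x)x^{p-1}dx\le R^{p-1}\int_\rho^R\psi(x)\,dx\le\frac{R^{p-1}}a\{1-\psi(R)\}.$$

If $R<\rho$, then $\psi\ge-\psi'/a$ on $[R,\rho]$, so

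$$\int_R^\rho\psi(x)x^{p-1}dx\ge R^{p-1}\int_R^\rho\psi(x)\,dx\ge\frac{R^{p-1}}a\{\psi(R)-1\}.$$

Each display is equivalent to the claim. ∎

Call $b$ a *competitor* if $\|b\|_0\le q$ and its support is not $A$. A competitor omits at least one member of $A$, and it includes no more null variables than it omits.

LEMMA 2. *Fix a sequence of data sets with $p\to\infty$. Let $\hat b$ have support $A$, with $0<f(\hat b)<\infty$, and put $D(b)=2\log\{f(\hat b)/f(b)\}$. Suppose that*

*(a) for $\beta\sim\Pi$, $D(\beta)$ can be coupled with a $\chi_q^2$ variable so that their difference tends to zero in probability;*

*(b) for some fixed $c>0$ and all large $p$, every competitor has $D(b)\ge q+c(q+L)$.*

*Then each fixed level selects $A$ for all large $p$.*

**Proof of Lemma 2**

Since $F_q\le F_1$, condition (a) gives $\gamma(\hat b)=\Pi\{D(\beta)<0\}\to0$. By (b), every competitor has $\gamma(b)\ge\Pi\{D(\beta)<q+c(q+L)\}$. This tends to one by (a) and Chebyshev's inequality. Eventually the region contains $\hat b$ and no competitor. ∎

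To prove consistency, it suffices to verify (a) and (b) along every sequence of data sets taken from events whose probabilities tend to one.

**Proof of Theorem 1**

If $\nu$ has infinite mass, then $f(0)=\infty$ and $\gamma(0)=0$. Otherwise normalize $\nu$ to be a probability measure. With $M=X^TX+\Lambda$, put

$$g_\Lambda(b)=\exp(z^Tb-b^TMb/2),\qquad g(b)=\frac{f(b)}{f(0)}=\int g_\Lambda(b)\,\nu(d\Lambda).$$

Since the posterior is proper, $M$ is positive definite for $\nu$-almost every $\Lambda$. We claim that for each unit vector $u$,

$$\int_0^\infty g(xu)1\{g(xu)>1\}x^{p-1}dx\le\int\!\!\int_0^\infty g_\Lambda(xu)1\{g_\Lambda(xu)>1\}x^{p-1}dx\,\nu(d\Lambda). \tag{6}$$

Let $a=z^Tu$. If $a\le0$, both sides vanish. If $a>0$, then $g_\Lambda(xu)=\exp\{ax(1-x/\rho)\}$ with $\rho=2a/(u^TMu)$, and this exceeds one exactly on $(0,\rho)$.

Take any $R>0$ with $g(Ru)>1$; if there is none, (6) is trivial. Integrate Lemma 1 against $\nu$. Because $a$ does not depend on $\Lambda$, the last term integrates to $R^{p-1}\{1-g(Ru)\}/a$, which is negative. Hence $\int_0^Rg(xu)x^{p-1}dx$ is at most the right side of (6). Letting $R$ increase to the supremum of such values proves (6).

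Integrating (6) over the unit sphere gives

$$\int_{\{g>1\}}g\le\int\Big(\int_{\{g_\Lambda>1\}}g_\Lambda\Big)\nu(d\Lambda)=\int F_p(z^TM^{-1}z)\Big(\int g_\Lambda\Big)\nu(d\Lambda).$$

The equality holds because $g_\Lambda$ is proportional to the $N(M^{-1}z,M^{-1})$ density. The posterior law of $\Lambda$ is proportional to $(\int g_\Lambda)\nu(d\Lambda)$, so dividing by $\int g$ gives the first inequality in (3). The second follows from

$$z^TM^{-1}z=\max_b(2z^Tb-b^TMb)\le\max_b(2z^Tb-\|Xb\|^2)=\|PY\|^2. \tag{7}$$

For $\Lambda=\tau I_p$, the first inequality is an equality, and $z^TM^{-1}z\uparrow\|PY\|^2$ as $\tau\downarrow0$. ∎

**Proof of Corollary 1**

By Theorem 1, $0\notin\mathcal C_\alpha$ implies $\|PY\|^2>c_{p,\alpha}$. Under ridge priors, the first event increases to the second as $\tau\downarrow0$. Since $\|PY\|^2\sim\chi_r^2(\|X\beta^0\|^2)$, the supremum is as stated.

If (4) fails, there is a constant $C>0$ such that, along a subsequence, $\|X\beta^0\|^2\le p-r+C\sqrt p$ and $c_{p,\alpha}\ge p-C\sqrt p$. The variable $\chi_r^2(p-r+C\sqrt p)$ stochastically dominates $\|PY\|^2$. It has mean $p+C\sqrt p$ and variance at least $2p$, and it is asymptotically normal. Along this subsequence, $\liminf\Pr(0\in\mathcal C_\alpha)\ge\Phi(-\sqrt2C)>0$. ∎

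**Proof of Corollary 2**

We may assume $f(0)<\infty$. By (7), $g_\Lambda\le\exp(\|PY\|^2/2)$. Dominated convergence then shows that $f$ is continuous and vanishes at infinity. So $f$ has a maximizer $b$ among the vectors supported within $T$, and

$$\gamma(b)\le\Pi\{f(\beta_T,\beta_{T^c})>f(\beta_T,0)\}.$$

Given $\beta_T$, the posterior of $\beta_{T^c}$ arises from the observation $z_{T^c}\sim N(\beta_{T^c},I)$ and a prior of the form (2), because $\Lambda$ is diagonal. Theorem 1, applied conditionally, gives the first claim.

Now let $T$ be $A$ with its weakest variable removed. If the region contains a vector supported within $T$, it does not select $A$. This gives the probability bound. The necessity of $\beta_{\min}^2/\sqrt p\to\infty$ follows as in Corollary 1.

For sufficiency, take $\Lambda=\tau I_p$ with $\sqrt p\ll\tau p\ll\beta_{\min}^2$. The region contains a vector supported within $T$ exactly when

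$$\sum_{j\notin T}z_j^2\le(1+\tau)c_{p,\alpha}=p+\{1+o(1)\}\tau p.$$

For $T=A$, the left side is $p+O_P(\sqrt p)$. For every other $T$ with $|T|\le q$, it is larger by at least $\min_{j\in A}z_j^2-\max_{l\notin A}z_l^2$, provided this is positive. That difference exceeds $\beta_{\min}^2/2$ with probability tending to one. ∎

**Proof of Theorem 2**

Assume $f(0)<\infty$, and let $H=\{f>f(0)\}$, with Lebesgue measure $|H|$. Let $f_\omega$ be the normal posterior density of $\beta$ given $\omega=(\Lambda,\sigma)$. Split $H$ according to whether $f_\omega>e^{-t}f_\omega(0)$. Using (7) with $X/\sigma$ and $Y/\sigma$, we obtain

$$\int_Hf_\omega\le F_p(\|PY\|^2/\sigma^2+2t)+e^{-t}f_\omega(0)|H|.$$

Average over the posterior of $\omega$. The left side becomes $\gamma(0)$, and the last term becomes $e^{-t}f(0)|H|\le e^{-t}\gamma(0)$. Rearranging gives the result. ∎

**Proof of Theorem 3(i)**

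For a random variable $\xi$, let $Q(\xi;s)=\sup_x\Pr(x\le\xi\le x+s)$. The Kolmogorov-Rogozin inequality (Petrov, 1995, Chapter 2) states that for independent $\xi_l$, any $s\ge0$ and any $\lambda>0$,

$$Q\Big(\sum_l\xi_l;s\Big)\le C(1+s/\lambda)\Big[\sum_l\{1-Q(\xi_l;\lambda)\}\Big]^{-1/2}. \tag{8}$$

In this proof, $C$ denotes an absolute constant that may change from line to line.

Put $\delta'=0.9\delta$. With probability tending to one, some $j\in A$ has $z_j^2\le(3-\delta')L$, and the set $N=\{l:1\le|z_l|\le2\}$ has at least $p/10$ elements. The rest of the proof is deterministic on this event, and "large $p$" depends only on $\delta$.

If $h(0)=\infty$, the origin belongs to every region. Otherwise normalize $h(0)=1$ and set $W_l(u)=z_lu-u^2/2+\log h(u)$. Under the posterior,

$$W=\log\{f(\beta)/f(0)\}=\sum_lW_l(\beta_l)$$

is a sum of independent variables.

*Step 1: reduction to a concentration bound.* Suppose that levels $\gamma_1<\gamma_2$ both select $A$. Choose $b$ with support $A$ and $\gamma(b)\le\gamma_1$. Let $b'$ be $b$ with coordinate $j$ set to zero. Then $\gamma(b')>\gamma_2$, so $G=W_j(b_j)=\log\{f(b)/f(b')\}$ is positive and

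$$\gamma_2-\gamma_1\le\Pi\{f(b')<f(\beta)\le f(b)\}\le Q(W;G).$$

With $t=|b_j|$, the inequalities $0<G\le|z_j|t-t^2/2+\log h(t)$ give

$$G\le\min(|z_j|t,\,3L/2),\qquad h(t)\ge\exp(t^2/2-|z_j|t). \tag{9}$$

We will show that $Q(W;G)\le CLp^{-\delta'/6}$, which is less than $p^{-\delta/7}$ for large $p$.

Let $\mu$ have density $h(u)e^{-u^2/2}/Z$, and choose $m>0$ with $\mu([-m,m])=1/2$. Since $h\le1$, we have $Z\le4m$. By monotonicity of $h$, the law of $|u|$ under $\mu$ is stochastically smaller than the standard half-normal law. Hence

$$m<1,\qquad\mu([m,2])>1/5,\qquad\int e^{xu}\mu(du)\le e^{x^2/2}.$$

For $l\in N$, the posterior law of $\beta_l$ is therefore at least $e^{-6}\mu$ on $[-2,2]$.

*Step 2: a wide spike.* For $l\in N$ and $u\in[m,2]$ with $h(u)>0$, we have $|W_l(u)-W_l(-u)|\ge2m$. An interval of length $m$ misses at least one of these two values. So $1-Q\{W_l(\beta_l);m\}\ge e^{-6}/5$, and (8) gives

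$$Q(W;G)\le C(1+G/m)p^{-1/2}.$$

By (9), this proves the required bound if $m\ge p^{-1/2+\delta'/6}$ or if $m\ge tp^{-1/4}$.

*Step 3: a narrow spike.* In the remaining case, put $t_1=\min(t,1)$. Then $m<p^{-1/2+\delta'/6}$ and $m<t_1p^{-1/4}$. Define

$$I=\{u:|u|\le m,\ h(u)\ge Z/(8m)\},\qquad J=\{u:t_1/2\le|u|\le t_1\}.$$

The part of $[-m,m]$ outside $I$ has $\mu$-measure at most $1/4$, so $\mu(I)\ge1/4$. Since $Z\ge t_1h(t_1/2)e^{-1/8}$, we have $h\le2Z/t_1$ on $J$. For $l\in N$, $u\in I$ and $v\in J$, it follows that

$$W_l(u)-W_l(v)\ge\log\{t_1/(16m)\}-5>1$$

for large $p$. Also,

$$\mu(J)\ge t_1h(t)e^{-1/2}/Z\ge t_1h(t)/(8m).$$

If $t\ge1$, then (9) gives $h(t)\ge e^{-z_j^2/2}\ge p^{-3/2+\delta'/2}$, and so $\mu(J)\ge p^{-1+\delta'/3}/8$. If $t<1$, then $h(t)\ge e^{-\sqrt{3L}}$ and $t_1>m$, so the same bound holds for large $p$.

An interval of length one misses $W_l(I)$ or misses $W_l(J)$. Thus $1-Q\{W_l(\beta_l);1\}\ge e^{-6}p^{-1+\delta'/3}/8$ for each $l\in N$. Now (8) and (9) give $Q(W;G)\le CLp^{-\delta'/6}$. ∎

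**Proof of Theorem 3(ii)**

The first part of the argument also serves for Theorem 4. Let $c_0=3$ here and $c_0=2$ there. With probability tending to one,

$$\max_{l\notin A}z_l^2\le2L,\quad\sum_{l\notin A}z_l^2\le2p,\quad\sum_{l\notin A}e^{z_l^2/2}\le pL^{3/4},\quad\min_{j\in A}z_j^2\ge(1+\delta/2)(c_0L+q). \tag{10}$$

The first two bounds are standard. The third follows from the first and Markov's inequality, because $E[e^{z_l^2/2}1\{z_l^2\le2L\}]=2\sqrt{L/\pi}$. The fourth holds because $\max_{j\in A}|z_j-\beta_j^0|=O_P(\sqrt{\log 2q})=o_P(\sqrt{L+q})$. On (10),

$$U_1=\sqrt{2\pi}\,\eta\sum_{l\notin A}e^{z_l^2/2}\to0,\qquad U_2=\eta^{-1}\sum_{j\in A}e^{|z_j|-z_j^2/2}\to0. \tag{11}$$

Indeed, $U_1\le\sqrt{2\pi}L^{-1/4}$, and $U_2\le qe^{-q/2}Lp^{-\delta/4}$ for large $p$. We apply Lemma 2 with $\hat b=(z_A,0)$.

Write $s=\eta^{1/2}$. For $l\notin A$, we have $\int_{-s}^se^{z_lu-u^2/2}du\ge s$. So the posterior probability that some null coordinate lies outside $[-s,s]$ is at most $U_1$.

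For $j\in A$, write $h=s^3+(1-s^3)1_{[-s,s]}$. This expresses the posterior of $\beta_j$ as a mixture of $N(z_j,1)$ and another law, whose weight is at most $\eta^{-1}e^{|z_j|-z_j^2/2}$. Up to total variation distance $U_1+U_2$, we may therefore take $\beta_A\sim N(z_A,I)$, with the null coordinates independent and conditioned on $[-s,s]$.

Under this law, with probability at least $1-U_2$, all active coordinates lie outside $[-s,s]$. In that case,

$$D(\beta)=\|\beta_A-z_A\|^2+\sum_{l\notin A}\beta_l^2-2\sum_{l\notin A}z_l\beta_l. \tag{12}$$

The middle term is at most $ps^2=1/L$. Each null coordinate has variance at most $s^2$. Its mean is at most $|z_l|s^2$ in absolute value, since the mean vanishes at $z_l=0$ and its derivative in $z_l$ is the variance. The last sum in (12) thus has absolute mean and variance at most $2/L$. This proves (a).

For (b), use the functions $W_l$ from part (i). On (10) and for large $p$, a null index has $\sup W_l\le s\sqrt{2L}=o(1)$. An active index has $2\sup W_j=2W_j(z_j)=z_j^2-3\log(pL)$. Every competitor therefore satisfies

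$$D(b)\ge\min_{j\in A}z_j^2-3\log(pL)-o(1)\ge q+(\delta/2)(q+L).\qquad∎$$

**Proof of Theorem 4**

Work on (10) with $c_0=2$, and let $m_S=\int_{B_S}\exp(z^Tb-\|b\|^2/2)\,db$. This integral factors over coordinates, and $2s_{|S|}\le p^{-3}$. An index $j\in S$ contributes $\sqrt{2\pi}e^{z_j^2/2}$. A null index outside $S$ contributes $2s_{|S|}e^{O(p^{-2})}$. An active index outside $S$ contributes at most $2s_{|S|}e^{|z_j|}$. By the definition of $s_k$, for large $p$,

$$\frac{m_S}{m_A}\le2\prod_{l\in S\setminus A}\left(\sqrt{2\pi}\,\eta\,e^{z_l^2/2}\right)\prod_{j\in A\setminus S}\left(\eta^{-1}e^{|z_j|-z_j^2/2}\right).$$

The sum over $S\ne A$ is at most $2(e^{U_1+U_2}-1)$, which tends to zero by (11). Hence $\Pi(B_A)\to1$.

Given $B_A$, we have $\beta_A\sim N(z_A,I)$, and (12) holds with its last two terms uniformly $o(1)$. This is condition (a) of Lemma 2. Every competitor satisfies

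$$D(b)\ge\|z-b\|^2-\|z_{A^c}\|^2\ge\min_{j\in A}z_j^2-2L\ge q+(\delta/2)(q+L),$$

which is condition (b). ∎

**Proof of Theorem 5**

The comparison of models in Step 2 follows the usual pattern for spike-and-slab posteriors (Narisetty and He, 2014; Castillo et al., 2015).

*Step 1: residual sums of squares.* Let $P_S$ project onto the span of $X_S$. Put $G_S=X_S^TX_S$ and $R_S=\|PY-P_SY\|^2$. For each $S$, write $a=|A\setminus S|$, $d=|S\setminus A|$ and $k=a+d$.

The variables $\|(P_{S\cup A}-P_A)\varepsilon\|^2$ and $\|(P_{S\cup A}-P_S)\varepsilon\|^2$ are chi-squared with at most $k$ degrees of freedom. There are at most $p^k$ sets with a given $k\ge1$, and $\Pr(\chi_k^2>3kL)\le(3eL)^{k/2}p^{-3k/2}$. With probability tending to one, both variables are therefore at most $3kL$ for every $S$. Now

$$R_S-R_A=\|(P_{S\cup A}-P_S)Y\|^2-\|(P_{S\cup A}-P_A)\varepsilon\|^2.$$

The noise bound for the set $S\cup A$ gives $R_S-R_A\ge-3dL$ for every $S$. If $|S|\le2q$, then (B1) gives $\|(I-P_S)X\beta^0\|^2\ge\kappa a\beta_{\min}^2$. Using $\|u+v\|^2\ge\|u\|^2/2-\|v\|^2$ and (B2), we obtain

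$$R_S-R_A\ge a(32L+2q)-6kL,\qquad|S|\le2q. \tag{13}$$

Let $\hat b$ be the least squares estimate on $A$. With probability tending to one, we also have $\|PY\|\le p^2$ and $\|\hat b-\beta^0\|_\infty\le2\sqrt{L/\kappa}\le\beta_{\min}/4$. We work on the intersection of these events.

*Step 2: posterior mass.* Partition $[-p,p]^p$ into cells, where cell $S$ consists of the vectors with $|b_j|>p^{-4}$ exactly for $j\in S$. On this cell, $\|Xb-X_Sb_S\|\le p^{-3}$, while $\|PY-Xb\|$ and $\|PY-X_Sb_S\|$ are at most $2p^2$. Uniformly over all cells, with a common constant of proportionality,

$$f(b)\propto p^{-12|S|}\exp\{-\|PY-X_Sb_S\|^2/2+O(1/p)\}. \tag{14}$$

Put $w=p^{-8}/2$. The mass $m_S$ of cell $S$ is then proportional to $e^{O(1/p)}w^{|S|}I_S$, where $I_S$ is the integral of $\exp(-\|PY-X_Sb_S\|^2/2)$ over $p^{-4}<|b_j|\le p$, $j\in S$.

The coordinates of $N(\hat b_A,G_A^{-1})$ have variance at most $1/\kappa$. With probability tending to one, each lies within $\beta_{\min}/2$ of the corresponding $\beta_j^0$, and hence inside this range of integration. Thus

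$$I_A=\{1-o(1)\}(2\pi)^{q/2}(\det G_A)^{-1/2}e^{-R_A/2}.$$

For $|S|\le2q$, the unit column lengths and (B1) give $\det G_A\le\det G_{S\cap A}\le\kappa^{-d}\det G_S$. Bound $I_S$ by the integral over the whole space and apply (13). For $S\ne A$ and large $p$,

$$m_S/m_A\le2w^{d-a}(2\pi/\kappa)^{d/2}p^{3k-16a}\le p^{-2k}.$$

For $|S|>2q$, use $I_S\le(2p)^{|S|}e^{-R_S/2}$, $\det G_A\le1$ and $|S|-q>|S|/2$. This gives

$$m_S/m_A\le2w^{|S|/2}(2p)^{|S|}p^{3|S|/2}\le2(2p^{-3/2})^{|S|}.$$

Both bounds sum to $o(1)$ over their respective sets. Hence cell $A$ has posterior probability tending to one.

*Step 3: selection.* By (14) and Step 2, the posterior law of $\beta_A$ approaches $N(\hat b_A,G_A^{-1})$ in total variation. On cell $A$, we have $D(\beta)=\|X_A(\beta_A-\hat b_A)\|^2+O(1/p)$. This is condition (a) of Lemma 2.

A competitor with positive density lies in a cell $S$ with $a\ge1$ and $d\le a$. By (13) and (14),

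$$D(b)\ge a(32L+2q)-6(a+d)L-24(a-d)L-o(1)\ge2L+2q-o(1).$$

This is condition (b), and Lemma 2 completes the proof. ∎
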